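# The Price of Keeping Feature Groups along the OSCAR Solution Path

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Octagonal shrinkage and clustering algorithm for regression (OSCAR) simplifies a linear model by giving groups of features a common coefficient magnitude. Groups-keeping path algorithms hold the groups fixed while the regularization parameter moves, and regroup when accuracy is lost. How long can a grouping be kept if it is chosen as well as possible? In this paper, we answer this question up to absolute constants. Suppose that $R$ groupings must support solutions of relative accuracy $\varepsilon$ throughout $[\underline\eta,\overline\eta]$. We prove that the worst-case number $G$ of groups over all standardized datasets satisfies

$$\log G=\Theta\left(\frac{\log(\overline\eta/\underline\eta)}{R\sqrt\varepsilon}+\log\frac1{\varepsilon\underline\eta}\right)$$

whenever $\varepsilon$ and $\overline\eta$ are below absolute constants. On a fixed interval, one grouping whose size is independent of the dimension therefore always suffices, but it can require $2^{\Theta(1/\sqrt\varepsilon)}$ groups. In contrast, a single parameter value requires $\varepsilon^{-1/3}$ groups up to a logarithmic factor, and an entire LASSO path requires only polynomially many.

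**CCS CONCEPTS:** • Computing methodologies → Machine learning; • Theory of computation → Convex optimization

**KEYWORDS:** OSCAR, solution path, feature grouping, randomized rounding, lower bounds

## 1 INTRODUCTION

A regression model with many features is easier to store and interpret when the features act in a few groups. OSCAR [3] finds such groups automatically by combining an $\ell_1$ penalty with a pairwise $\ell_\infty$ penalty. The groups change with the regularization parameter, so tuning the model means examining many groupings.

Several solution path methods address this task. Gu, Liu and Huang [9] proposed OscarGKPath, which obtains groups from a batch solver [18], keeps them until the duality gap exceeds a tolerance, and then restarts. Bao *et al.* [2] developed approximate paths for general ordered weighted $\ell_1$ norms. Takahashi and Nomura [15] and Dupuis and Tardivel [6] gave exact path algorithms. In the experiments of [9], a few dozen groupings or fewer cover a whole path. This suggests asking how long groups can be kept on arbitrary data. The partition into singletons can be kept forever, so the question concerns the trade-off between the number of groups and the number of groupings.

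The closest complexity results count solutions. Mairal and Yu [12], Giesen *et al.* [8] and Ndiaye *et al.* [13] showed that $O(1/\sqrt\varepsilon)$ solutions approximate a regularized least squares path on a fixed interval, and [8] gives a matching lower bound in its general setting. Such lower bounds do not apply to groupings, because one grouping supports a continuum of solutions. Work on feature aggregation uses side information [17] or exact structure in the data [19]. To our knowledge, none of these works bounds the trade-off above.

In this paper, we determine it (Theorem 2.2). Once $G$ exceeds a polynomial in $1/(\varepsilon\underline\eta)$, a well-chosen grouping with $G$ groups lasts for $\Theta(\log G)$ steps of the usual $\sqrt\varepsilon$-grid in the worst case. Our algorithm attains this by spending a constant number of bits per feature and grid point. The matching lower bound holds for every positive weight on the pairwise penalty, although the optimal solutions at the grid points of our hard dataset have only three groups each.

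The result has the form of a weak regularity lemma [7] with a matching exponential lower bound [5]. The proofs borrow several ideas: Maurey's sampling argument [14], separable substitutes for sorted penalties [4, 10], adaptive step sizes in coding [11], slowly varying envelopes [16], and the entropy bound for random access codes [1]. We prove the versions that we need.

**Notations.** $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm. We write $|\beta|_{(1)}\ge\dots\ge|\beta|_{(d)}$ for the sorted magnitudes of $\beta$. The *level sets* of $\beta$ are $\{j:|\beta_j|>t\}$ for $t\ge0$, and $N_\beta(t)$ denotes their sizes.

## 2 REVIEW OF OSCAR AND GROUPS-KEEPING PATHS

In this section, we recall the model and its optimality conditions, and then state the main theorem.

### 2.1 OSCAR

A *dataset* consists of $X\in\mathbb R^{l\times d}$, $d\ge2$, and $y\in\mathbb R^l$, where $y$ and every column of $X$ are centered and have norm one. The OSCAR penalty is

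$$\lambda_1\|\beta\|_1+\lambda_2\sum_{j<k}\max\{|\beta_j|,|\beta_k|\}.$$

As in [9], $(\lambda_1,\lambda_2)$ moves along a fixed nonzero direction $(d_1,d_2)\ge0$. We parameterize it by the largest weight $\eta=\lambda_1+(d-1)\lambda_2$. Put $\gamma=d_2/(d_1+(d-1)d_2)$ and $w_k=1-\gamma(k-1)\ge0$. The objective is

$$F(\beta,\eta)=\tfrac12\|y-X\beta\|^2+\eta J(\beta),\qquad J(\beta)=\sum_kw_k|\beta|_{(k)}.$$

Its minimum $F^*(\eta)$ is concave, nondecreasing and at most $1/2$. With $W(N)=\sum_{k\le N}w_k=N-\gamma N(N-1)/2$, we have

$$J(\beta)=\int_0^\infty W(N_\beta(t))\,dt,\qquad \tfrac12\|\beta\|_1\le J(\beta)\le\|\beta\|_1.\tag{1}$$

In particular, every optimal $\beta^*$ satisfies

$$\eta\|\beta^*\|_1\le2F^*(\eta)\le1.\tag{2}$$

### 2.2 Optimality Conditions

Let $D_c(\beta)=J(\beta)-\langle c,\beta\rangle$. Call $c$ *feasible* if $D_c\ge0$ everywhere, which implies $\|c\|_\infty\le1$. A vector $\beta^*$ with residual $r=y-X\beta^*$ is optimal exactly when its *correlation vector* $c=X^Tr/\eta$ is feasible and $D_c(\beta^*)=0$. Expanding the square then gives

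$$F(\beta,\eta)-F^*(\eta)=\tfrac12\|X(\beta-\beta^*)\|^2+\eta D_c(\beta).\tag{3}$$

We also use the standard warm start estimate (cf. [12, 13])

$$F(\beta^*,s\eta)-F^*(s\eta)\le\tfrac12(1-s)^2\|r\|^2\le(1-s)^2F^*(\eta),\qquad s>0.\tag{4}$$

To obtain it, add $\frac12\|y-X\beta\|^2\ge s\langle r,y-X\beta\rangle-\frac12s^2\|r\|^2$ and $s\eta J(\beta)\ge s\langle r,X\beta\rangle$. Then use $\langle r,y\rangle=\|r\|^2+\eta J(\beta^*)$.

### 2.3 Groups-Keeping Paths

Fix $0<\underline\eta\le\overline\eta$ and $0<\varepsilon\le1$, and write $L=\log(\overline\eta/\underline\eta)$.

**Definition 2.1.** A vector $\beta$ is an *$\varepsilon$-solution* at $\eta$ if $F(\beta,\eta)\le(1+\varepsilon)F^*(\eta)$. It *keeps* a partition of the features if $|\beta_j|$ is constant on each group. An *$(R,G,\varepsilon)$-path* is a cover of $[\underline\eta,\overline\eta]$ by $R$ intervals, each equipped with a partition into at most $G$ groups, such that every $\eta$ in an interval has an $\varepsilon$-solution keeping its partition. Let $G^*(R,\varepsilon)$ be the least $G$ for which every dataset, of any size, has such a path.

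Groups may exchange order, share a value or vanish, and individual signs may change. Thus a run of OscarGKPath with $R$ batch calls, at most $G$ groups per call, and duality gaps at most $\varepsilon F^*(\underline\eta)$ is an $(R,G,\varepsilon)$-path.

**Theorem 2.2.** *Let $d_2>0$, $\varepsilon\le10^{-6}$ and $\overline\eta\le10^{-2}$. For every integer $R\ge1$,*

$$\log G^*(R,\varepsilon)=\Theta\left(\frac{L}{R\sqrt\varepsilon}+\log\frac1{\varepsilon\underline\eta}\right),$$

*with absolute implied constants.*

By (1), the zero vector is optimal for $\eta\ge2$. The condition on $\overline\eta$ therefore excludes only a nontrivial range of constant logarithmic length. Our upper bound needs neither numerical restriction.

## 3 OUR NEW GROUPING ALGORITHM

In this section, we construct one partition for the whole interval. Set

$$h=\sqrt\varepsilon/12,\qquad m=1+\lfloor L/h\rfloor,\qquad\eta_i=\underline\eta e^{(i-1)h}\quad(1\le i\le m+1).$$

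Let $\beta^i$ be optimal at $\eta_i$, let $c^i$ be its correlation vector, and let $F_i=F^*(\eta_i)$. Put $\tau_i=h^2\eta_i$. A feature $j$ is *heavy* if $|\beta^i_j|>\tau_i$ for some $i\le m$, and *light* otherwise.

We round each $\beta^i$ and group the features whose rounded coefficients agree at all grid points. Rounding the solutions separately would multiply the number of groups by a polynomial in $1/\varepsilon$ at every step. Algorithm 1 reduces this multiplier to a constant by choosing the rounding levels from the correlations.

---

**Algorithm 1** PathGroup

**Input:** A dataset, a direction, $\varepsilon$ and $[\underline\eta,\overline\eta]$.
**Output:** A partition and vectors $\hat\beta^1,\dots,\hat\beta^m$ keeping it.

1. Solve OSCAR at $\eta_1,\dots,\eta_{m+1}$.
2. Build the surrogates (Section 3.1) and encode the correlations (Section 3.2).
3. For each $i\le m$, draw a rounding $\hat\beta^i$ (Section 3.3) until

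$$\sum_{\eta\in\{\eta_i,\eta_{i+1}\}}\big(F(\hat\beta^i,\eta)-F^*(\eta)\big)\le\varepsilon F_i.\tag{5}$$

4. Group together the features with the same sequence $(\hat\beta^1_j,\dots,\hat\beta^m_j)$.

---

We now describe the three main steps.

### 3.1 Build a Separable Surrogate

Define

$$\psi_i(b)=\int_0^{|b|}w_{\max\{N_{\beta^i}(t),1\}}\,dt,\qquad
\Delta_{ij}(z)=\sup_b\big\{z(b-\beta^i_j)-\psi_i(b)+\psi_i(\beta^i_j)\big\}\ge0.$$

The integrand is nonnegative and nondecreasing, so $\psi_i$ is convex.

**Lemma 3.1.** *For every $\beta$ and every feasible $c$,*

$$J(\beta)-J(\beta^i)\le\sum_j\big(\psi_i(\beta_j)-\psi_i(\beta^i_j)\big),\qquad\sum_j\Delta_{ij}(c_j)\le D_c(\beta^i).\tag{6}$$

*In particular, $c^i_j$ is a subgradient of $\psi_i$ at $\beta^i_j$.*

*Proof.* The weights are nonincreasing, so $W(N')-W(N)\le w_{\max\{N,1\}}(N'-N)$. Integrating with $N'=N_\beta(t)$ and $N=N_{\beta^i}(t)$ gives the first inequality. Consequently,

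$$\sum_j\big(c_j(\beta_j-\beta^i_j)-\psi_i(\beta_j)+\psi_i(\beta^i_j)\big)\le D_c(\beta^i)-D_c(\beta)\le D_c(\beta^i).$$

Taking the supremum in each coordinate gives the second inequality. For $c=c^i$, it forces $\Delta_{ij}(c^i_j)=0$ for every $j$. ∎

### 3.2 Encode the Correlations

For $i\le m$, define the envelope

$$E_{ij}=\max\Big\{h^2,\ \max_{k\le m}2^{-|k-i|}|c^k_j-c^i_j|\Big\}\in[h^2,1].$$

Let $\delta_{ij}$ be the power of two in $(E_{ij}/4,E_{ij}/2]$. Let $q_{ij}\in[-1,1]$ be a multiple of $\delta_{ij}$ nearest to $c^i_j$. The *code* of feature $j$ is $(\delta_{ij},q_{ij})_{i\le m}$.

**Lemma 3.2.** *At most $105^m/h^2$ different codes occur.*

*Proof.* We omit $j$. If $|i-i'|=1$, then $|c^i-c^{i'}|\le2E_i$. Hence, for $k\ne i'$,

$$2^{-|k-i'|}|c^k-c^{i'}|\le2^{-|k-i'|}(2^{|k-i|}+2)E_i\le3E_i.$$

Thus $E_{i'}\le3E_i$, and $\delta_{i+1}/\delta_i\in\{\frac14,\frac12,1,2,4\}$. Moreover,

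$$|q_{i+1}-q_i|\le\delta_{i+1}/2+2E_{i+1}+\delta_i/2<10.5\,\delta_{i+1}.$$

Each pair $(\delta_i,q_i)$ therefore has at most $5\cdot21=105$ successors. For each power of two $\delta_1>h^2/4$, there are at most $3/\delta_1$ choices of $q_1$. This gives at most $24/h^2$ initial pairs. ∎

### 3.3 Round the Coefficients

For each $i$ and each real $u$, fix a maximizer $v_i(u)$ of $ub-\psi_i(b)$ over $|b|\le\tau_i$. The same choice is used for all features.

Heavy features and zero coefficients are left unchanged. Otherwise, let $b=\beta^i_j$ and $u^\pm=q_{ij}\pm\delta_{ij}$. Then

$$u^-<c^i_j<u^+,\qquad|u^\pm-c^i_j|\le E_{ij},\qquad u^+-u^-\le E_{ij}.\tag{7}$$

Maximality and Lemma 3.1 give $(u-c^i_j)(v_i(u)-b)\ge0$, so $v_i(u^-)\le b\le v_i(u^+)$. Let $b^\pm=v_i(u^\pm)$, except that a value whose sign is opposite to that of $b$ is replaced by zero. Each $b^\pm$ lies between $b$ and $v_i(u^\pm)$. Concavity of $x\mapsto u^\pm x-\psi_i(x)$ therefore gives

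$$\psi_i(b^\pm)-\psi_i(b)\le u^\pm(b^\pm-b).\tag{8}$$

We draw $\hat\beta^i_j\in\{b^-,b^+\}$ with mean $b$, independently for all features.

## 4 ε-APPROXIMATION ANALYSIS

In this section, we prove the guarantee for Algorithm 1. We then show that far fewer groups suffice for a single parameter value and for LASSO.

A feature is rounded coarsely only when its correlation moves substantially. The next lemma charges the rounding cost to that movement.

**Lemma 4.1.** *Each draw satisfies $\eta_i\big(\mathbb EJ(\hat\beta^i)-J(\beta^i)\big)\le62h^2F_i$.*

*Proof.* Consider a rounded coordinate, with the notation of Section 3.3. Unbiasedness gives

$$\mu:=\mathbb E(\hat\beta^i_j-b)_+=\mathbb E(b-\hat\beta^i_j)_+\le\min\{b^+-b,\ b-b^-\}\le|b|.$$

By (7) and (8), $\mathbb E\psi_i(\hat\beta^i_j)-\psi_i(b)\le E_{ij}\mu$. If $E_{ij}=h^2$, this is at most $h^2|b|$.

Otherwise, $|c^k_j-c^i_j|=2^{|k-i|}E_{ij}$ for some $k\ne i$. If $c^k_j>c^i_j$, testing the supremum in $\Delta_{ij}$ at $b^+$ gives

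$$\Delta_{ij}(c^k_j)\ge(c^k_j-u^+)(b^+-b)\ge(2^{|k-i|}-1)E_{ij}\mu\ge2^{|k-i|-1}E_{ij}\mu.$$

If $c^k_j<c^i_j$, testing at $b^-$ gives the same final bound. Summing over $j$ and using both parts of (6), we obtain

$$\mathbb EJ(\hat\beta^i)-J(\beta^i)\le h^2\|\beta^i\|_1+\sum_{k\ne i}2^{1-|k-i|}D_{c^k}(\beta^i).\tag{9}$$

For $n=|k-i|$, equation (3) at $\eta_k$ and estimate (4) give

$$\eta_iD_{c^k}(\beta^i)\le\frac{\eta_i}{\eta_k}\Big(1-\frac{\eta_k}{\eta_i}\Big)^2F_i=4\sinh^2(nh/2)F_i\le n^2h^2e^{nh}F_i.$$

We have $e^h/2\le0.6$ and $\sum_{n\ge1}n^2(0.6)^n=15$. After multiplication by $\eta_i$, the sum in (9) is thus at most $60h^2F_i$. By (2), the other term is at most $2h^2F_i$. ∎

**Theorem 4.2.** *Each draw in Algorithm 1 passes (5) with probability at least $11/144$. The accepted $\hat\beta^i$ is an $\varepsilon$-solution throughout $[\eta_i,\eta_{i+1}]$. The partition has at most $h^{-2}(315^m+m/\underline\eta^2)$ groups.*

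*Proof.* A rounded coordinate never takes the sign opposite to its mean, and its magnitude is at most $\tau_i$. Its variance is therefore at most $\tau_i|\beta^i_j|$. By independence and (2), the expected increase of the loss is at most $\frac12\tau_i\|\beta^i\|_1\le h^2F_i$. By Lemma 4.1 and (4), the left side of (5) has expectation at most

$$\big(63h^2+(1+62e^h)h^2+(e^h-1)^2\big)F_i\le133h^2F_i.$$

Since $\varepsilon=144h^2$, Markov's inequality proves the first claim.

The function $F(\hat\beta^i,\eta)-F^*(\eta)$ is nonnegative and convex in $\eta$. After (5) is passed, it is at most $\varepsilon F_i\le\varepsilon F^*(\eta)$ on the whole segment.

By (2), there are at most $\sum_i\|\beta^i\|_1/\tau_i\le m/(h^2\underline\eta^2)$ heavy features. For a light feature, $\hat\beta^i_j$ is $0$ or $v_i(q_{ij}\pm\delta_{ij})$. Each code thus allows at most $3^m$ sequences, and Lemma 3.2 completes the count. ∎

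Applying the theorem to $R$ intervals of equal logarithmic length gives the following bound.

**Corollary 4.3.** *With $m=1+\lfloor12L/(R\sqrt\varepsilon)\rfloor$, we have $G^*(R,\varepsilon)\le\frac{144}\varepsilon\big(315^m+m/\underline\eta^2\big)$.*

Within each group, the signed coefficients are equal. The fitted values on an interval are therefore combinations of fixed sums of columns.

**Proposition 4.4.** *At each $\eta\le1$, there is an $\varepsilon$-solution with $O\big((\varepsilon\eta^2)^{-1/3}\log(2/\varepsilon)\big)$ distinct magnitudes.*

*Proof.* Let $b_1\ge\dots\ge b_d$ be the magnitudes of an optimum, with sum $S$. Put $K=\lceil(14/(\varepsilon\eta^2))^{1/3}\rceil$ and $n_0=1+\lfloor\varepsilon(d-1)/4\rfloor$. Consider the ranks $n_s=2^sn_0\le d$ for $s\ge0$. There are $O(\log(2/\varepsilon))$ of them, and $\sum_sn_sb_{n_s}\le2S$. For $0\le k\le K$ and each $s$, mark the values

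$$b_k,\qquad Sk^2/K^3,\qquad kb_{n_s}/K,\qquad b_{n_s+k\lceil n_s/K\rceil},$$

omitting undefined terms. A *cell* is an open interval between consecutive marks. Round each unmarked magnitude without bias to the ends of its cell, and retain its sign. Above $b_{n_0}$, round independently. Below $b_{n_0}$, use one independent uniform threshold per cell, which preserves order.

An unmarked $b_j$ has $j>K$, so it lies between $Sk^2/K^3$ and $S(k+1)^2/K^3$ for some $k<K$. Its variance is at most $b_jS/K^3$ if $k=0$, and at most $\frac14(2k+1)^2S^2/K^6\le3b_jS/K^3$ otherwise. The upper cells thus contribute at most $3S^2/K^3$ to the mean squared change of the fit.

Assign each lower cell to the largest $s$ for which it lies below $b_{n_s}$. Its length is at most $b_{n_s}/K$. It contains at most $n_s/K$ magnitudes, all with ranks in $(n_s,2n_s)$. It changes the fit by a centered vector of norm at most its length times its count. The cells assigned to $s$ therefore contribute at most $(n_sb_{n_s})^2/K^3$, and all lower cells contribute at most $4S^2/K^3$.

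Only the first $n_0$ ranks can be reordered, and their weights differ by at most $\varepsilon/4$. By (2), the expected excess objective is at most

$$\frac{7S^2}{2K^3}+\frac{\varepsilon\eta S}4\le\Big(\frac7{\eta^2K^3}+\frac\varepsilon2\Big)F^*(\eta)\le\varepsilon F^*(\eta).$$

Some outcome satisfies this bound. ∎

**Proposition 4.5.** *If $d_2=0$, then $G^*(1,\varepsilon)\le1+(1+12L/\sqrt\varepsilon)\lceil2/(\varepsilon\underline\eta^2)\rceil$.*

*Proof.* This is Maurey's argument [14] on the grid of Section 3. Replace each nonzero $\beta^i$ by the average of $N=\lceil2/(\varepsilon\underline\eta^2)\rceil$ independent vectors, each equal to $\|\beta^i\|_1\operatorname{sign}(\beta^i_j)e_j$ with probability $|\beta^i_j|/\|\beta^i\|_1$. The penalty is unchanged. For some outcome, the loss increases by at most $\|\beta^i\|_1^2/(2N)\le\varepsilon F_i/2$. By (4), this is an $\varepsilon$-solution on $[\eta_i,\eta_{i+1}]$. Make every sampled feature a singleton, and put the rest in one group. ∎

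## 5 WORST-CASE DATASETS

In this section, we first construct a dataset whose groups cannot be kept, and then prove the lower bounds. Throughout, $\varepsilon\le10^{-6}$ and $\overline\eta\le10^{-2}$. The grid and its solutions are defined afresh.

Our dataset contains features labeled by $\sigma\in\{\pm1\}^m$. At the $i$-th grid point, additional *anchor* features steer the residual so that the half $\sigma_i=1$ is selected. The pairwise penalty forces every approximate solution to spread over that half. A partition that survives $k$ grid points must then carry information about $k$ independent bits.

### 5.1 Construction

**5.1.1 A curve of residuals.** Set $s=\frac{800}7\sqrt\varepsilon$ and $m=1+\lfloor L/(200\sqrt\varepsilon)\rfloor$. For $1\le i\le m$, let

$$T_i=e^{-(i-1)s},\qquad\eta_i=\overline\eta\,T_i^{7/4}\in[\underline\eta,\overline\eta],\qquad M_i=\frac{2T_i}{15\eta_i}\ge13.$$

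In $L^2[0,1]$, let $y\equiv1$ and $p_i(z)=(1-z/T_i)_+^2$. Then

$$\|y-p_i\|\le1,\qquad\|p_i\|^2=\tfrac32\eta_iM_i,\qquad\langle y,p_i\rangle=\tfrac52\eta_iM_i.\tag{10}$$

**Lemma 5.1.** *We have $\langle y-p_k,p_i\rangle=\eta_iM_kg_{ki}$, where $g_{ii}=1$ and $0\le g_{ki}\le1-800\varepsilon$ for $k\ne i$.*

*Proof.* Integration gives $g_{ki}=g(T_i/T_k)\ge0$, where

$$g(x)=\begin{cases}\frac14x^{1/4}(5-x),&x\le1,\\[2pt]\frac14x^{-15/4}(10x^3-10x^2+5x-1),&x\ge1.\end{cases}$$

In the two cases, $xg'(x)$ equals $\frac5{16}x^{1/4}(1-x)$ and $\frac5{16}x^{-15/4}(1-x)(6x^2-8x+3)$, respectively. Hence $g$ increases to $g(1)=1$ and then decreases. For $|\log x|\le1/5$, these formulas give $|xg'(x)|\ge\frac5{16}e^{-3/4}|\log x|\ge|\log x|/8$. Since $s\le1/5$, we get $g(e^{\pm s})\le1-s^2/16\le1-800\varepsilon$. ∎

**5.1.2 Parameters.** Assume $d_2>0$. Choose a multiple $n$ of $2^{m-1}$ with $n\ge\max\{m,d_1/d_2\}$. Let $d$ be the least integer with $d_1/d_2+d-1\ge n/(100\varepsilon)$. Then $d\ge4n$, and

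$$\rho:=\gamma n\in(80\varepsilon,100\varepsilon],\qquad w_k\ge1-4\rho\quad(k\le4n).\tag{11}$$

Put $\nu_i=\sqrt{3\rho\eta_i/M_i}$ and $\kappa_i=\sqrt{3\rho M_i/\eta_i}$, so that $\nu_i\kappa_i=3\rho$ and $\eta_i\kappa_i=\nu_iM_i$. We have

$$\sum_i\nu_i^2=\tfrac{45}2\rho\,\overline\eta^2\sum_iT_i^{5/2}\le45\rho\,\overline\eta^2/s<10^{-5}.$$

Define

$$\alpha=\Big(1-\sum_i\nu_i^2\Big)^{1/2},\quad c_A=1-\frac\gamma2,\quad c_B=1-\frac{\gamma(n+3)}2,\quad\xi=\frac{c_B-3\rho}\alpha.$$

Here $c_A,c_B\in[1-2\rho,1]$ and $\xi\in[0.999,1.001]$. Finally, define $B_i$ and $A_i$ by

$$(\eta_i\xi+\alpha B_i)\xi=\tfrac14M_i,\qquad c_AA_i=\tfrac34M_i-3\rho(M_i+B_i).\tag{12}$$

These satisfy $0<B_i\le M_i/3$ and $A_i\ge(\frac34-4\rho)M_i\ge0.7M_i$.

**5.1.3 Features.** Adjoin orthonormal vectors $e_0,e_1,\dots,e_m,e_*$, orthogonal to $L^2[0,1]$. Define $a_i$ by

$$A_ia_i=y-p_i-(\eta_i\xi+\alpha B_i)e_0-\nu_i(M_i+B_i)e_i.$$

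The right side has norm at most $1+0.26M_i+0.01M_i<A_i$, so $\|a_i\|<1$. The dataset has the following unit columns:

- $2m$ *anchors* $a_i\pm\sqrt{1-\|a_i\|^2}\,e_*$;
- $2n$ *cube features* $\alpha e_0+\sum_k\sigma_k\nu_ke_k$, with every $\sigma\in\{\pm1\}^m$ used equally often;
- $d-2n-2m$ *dummy features* equal to $e_*$.

These vectors and $y$ span at most $2m+3$ dimensions. Embed them isometrically in the zero-sum subspace of $\mathbb R^{2m+4}$ to obtain a centered dataset.

### 5.2 Lower Bound along the Path

Fix $i$. Let $\beta^i$ equal $A_i/2$ on the two anchors of index $i$, equal $B_i/n$ on the $n$ cube features with $\sigma_i=1$, and vanish elsewhere. Those cube columns have mean $\alpha e_0+\nu_ie_i$. Hence

$$y-X\beta^i=\eta_i\theta_i,\qquad\theta_i=p_i/\eta_i+\xi e_0+\kappa_ie_i.$$

Write $c=X^T\theta_i$. For a vector $\beta$, let $P_t$ and $Q_t$ count the cube features in its level set at $t$ with $\sigma_i=1$ and $\sigma_i=-1$, respectively.

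**Lemma 5.2.** *The vector $\beta^i$ is optimal at $\eta_i$, and every $\beta$ satisfies*

$$D_c(\beta)\ge\rho\int_0^\infty\Big(\tfrac12P_t(1-P_t/n)+Q_t\Big)dt.\tag{13}$$

*Proof.* A cube feature has correlation $\alpha\xi+3\rho\sigma_i$, which is $c_B$ or $c_B-6\rho$. By Lemma 5.1 and (12),

$$A_k\langle a_k,\theta_i\rangle=M_k(g_{ki}-\tfrac14)-3\rho(M_i+B_i)\mathbf 1_{k=i}.$$

Thus the anchors of index $i$ have correlation $c_A$. Every other anchor has absolute correlation at most $(\frac34-8\rho)/(\frac34-4\rho)\le1-5\rho$. Dummy features have correlation zero.

Call $W(|\mathcal S|)-\sum_{j\in\mathcal S}|c_j|$ the *slack* of a set $\mathcal S$. By (1), $D_c(\beta)$ is at least the integral of the slacks of the level sets of $\beta$. A set consisting of $a\le2$ anchors of index $i$ and $P$ cube features with $\sigma_i=1$ has slack

$$\gamma\big(\tfrac12a(2-a)+P(2-a)+\tfrac12P(n-P)\big)\ge\tfrac12\rho P(1-P/n).$$

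Adding the other non-dummy features one at a time increases the slack by at least $\rho$ each, by (11). Adding dummy features last cannot decrease it. This proves (13), so $c$ is feasible.

Since $A_i/2>B_i/n$, the nonempty level sets of $\beta^i$ have $a=2$ and $P\in\{0,n\}$. Their slacks vanish, and $c$ is positive on them. Hence $D_c(\beta^i)=0$. ∎

**Lemma 5.3.** *Every $\varepsilon$-solution $\beta$ at $\eta_i$ has a level set that agrees with $\{\sigma_i=1\}$ on more than three quarters of the cube features.*

*Proof.* By (10), $F^*(\eta_i)=\eta_i\langle\theta_i,y\rangle-\frac12\eta_i^2\|\theta_i\|^2\le2\eta_iM_i$. Therefore (3) gives

$$\|X(\beta-\beta^i)\|^2\le4\varepsilon\eta_iM_i,\qquad D_c(\beta)\le2\varepsilon M_i.\tag{14}$$

Let $S$ be the sum of $|\beta_j|$ over the cube features. We first show that $S\ge M_i/10$. Put $q=p_i/\eta_i+2\xi e_0$. Its inner product with an anchor of index $k$ is $M_k(g_{ki}-\frac12)/A_k$, of magnitude at most $5/7$. Its inner product is $2\alpha\xi\le2$ with a cube feature, and zero with a dummy. By (11), the anchor coefficients have $\ell_1$ norm at most $J(\beta)/(1-4\rho)$. Hence $\langle q,X\beta\rangle\le\frac34J(\beta)+2S$. For $z=q-\frac34\theta_i$, this reads

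$$\langle z,X\beta\rangle\le\tfrac34D_c(\beta)+2S.$$

On the other hand, $\langle q,X\beta^i\rangle=M_i-2\eta_i\xi^2\ge0.99M_i$ and $\langle\theta_i,X\beta^i\rangle\le M_i$. Thus $\langle z,X\beta^i\rangle\ge0.24M_i$. Since $M_i/\eta_i\ge1300$, we also have

$$\|z\|^2=\Big(\frac3{32}+\frac{27\rho}{16}\Big)\frac{M_i}{\eta_i}+\frac{25}{16}\xi^2\le\frac{M_i}{4\eta_i}.$$

Cauchy–Schwarz and (14) now give $2S\ge(0.24-\sqrt\varepsilon-1.5\varepsilon)M_i\ge M_i/5$.

Suppose that the conclusion fails. Then $(n-P_t)+Q_t\ge n/2$ for every $t$, so

$$\tfrac12P_t(1-P_t/n)=\frac{P_t}4-\frac{P_t}{2n}\Big(P_t-\frac n2\Big)\ge\frac{P_t}4-\frac{Q_t}2.$$

Since $S=\int_0^\infty(P_t+Q_t)\,dt$, inequality (13) gives $D_c(\beta)\ge\rho S/4\ge\rho M_i/40>2\varepsilon M_i$. This contradicts (14). ∎

**Theorem 5.4.** *On this dataset, a partition kept by $\varepsilon$-solutions at $k$ of the points $\eta_1,\dots,\eta_m$ has at least $2^{k/6}$ groups. Consequently, every $(R,G,\varepsilon)$-path satisfies*

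$$R\log_2G\ge\frac L{1200\sqrt\varepsilon}.$$

*Proof.* Choose a cube feature uniformly at random. Its bits $\sigma_i$ are independent and uniform. Let $\Gamma$ be its group. The level sets of a vector that keeps the partition are unions of groups. By Lemma 5.3, each of the $k$ relevant bits can therefore be predicted from $\Gamma$ with error probability below $1/4$. Let $H$ denote entropy in bits. Fano's inequality bounds $H(\sigma_i\mid\Gamma)$ by the binary entropy of $1/4$, which is less than $5/6$. Summing over the relevant bits gives

$$k\le H(\Gamma)+\sum_iH(\sigma_i\mid\Gamma)\le\log_2G+5k/6.$$

Among $R$ partitions covering all the grid points, one has $k\ge m/R\ge L/(200R\sqrt\varepsilon)$. ∎

The bound also holds if a partition may be abandoned and reused later.

### 5.3 Lower Bound at One Parameter Value

The next result shows that Proposition 4.4 is tight up to its logarithmic factor.

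**Proposition 5.5.** *For every direction and every $\eta\le10^{-2}$, there is a dataset on which every $\varepsilon$-solution at $\eta$ has at least $(\varepsilon\eta^2)^{-1/3}/25$ distinct magnitudes.*

*Proof.* Let $Z=(\varepsilon\eta^2)^{-1/3}>2000$, $N=\lfloor Z/12\rfloor$ and $d=2N$. Put $b=(N,N,N-1,N-1,\dots,1,1)$ and $c_{2k-1}=c_{2k}=(w_{2k-1}+w_{2k})/2$. The $k$ largest entries of $c$ sum to at most $W(k)$, with equality for even $k$. By (1), $c$ is feasible and $D_c(b)=0$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto $b^\perp$. In $\mathbb R\times\mathbb R^d\times\mathbb R$, take $y=(1,0,0)$ and the columns

$$\big(2\eta c_j,\ \tfrac12\Pi e_j,\ (-1)^j\zeta_j\big),$$

where $\zeta_j\ge0$ makes the norm one. Center the dataset by an isometry, as before. Since $\zeta_{2k-1}=\zeta_{2k}$, we have $Xb=2\eta J(b)y$. Thus $b/(4\eta J(b))$ has residual $y/2$ and correlation vector $c$, and is optimal.

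Write an $\varepsilon$-solution as $\beta=\mu b+f$ with $f\perp b$. By (3), $\|X\beta-y/2\|\le\sqrt\varepsilon$. Hence $\|f\|\le2\sqrt\varepsilon$ and

$$2\eta\mu J(b)\ge\tfrac12-\sqrt\varepsilon-4\eta\sqrt{2N\varepsilon}\ge\tfrac25.$$

As $J(b)\le2N^2$, we get $\mu\ge1/(10\eta N^2)$.

Suppose that $\beta$ has at most $N/2$ distinct magnitudes. Then at least $N/2$ of the intervals $(\mu(k-\frac12),\mu(k+\frac12))$, $1\le k\le N$, contain none of them. Each such interval gives two coordinates with $|f_j|\ge\mu/2$. It follows that

$$\|f\|^2\ge\frac{N\mu^2}4\ge\frac1{400\eta^2N^3}>4\varepsilon,$$

a contradiction. Finally, $N/2\ge Z/25$. ∎

*Proof of Theorem 2.2.* Corollary 4.3 gives the upper bound. Theorem 5.4 gives $\log G^*=\Omega(L/(R\sqrt\varepsilon))$. Proposition 5.5 at $\eta=\underline\eta$ gives $G^*\ge Z/25\ge\sqrt Z$, so $\log G^*\ge\frac16\log(1/(\varepsilon\underline\eta))$. Averaging the two lower bounds completes the proof. ∎

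## 6 CONCLUSION

In this paper, we determined how the number of groups trades against the number of groupings on an approximate OSCAR path. Under the assumptions of Theorem 2.2, and for $G$ above a fixed power of $1/(\varepsilon\underline\eta)$, the worst-case number of groupings is

$$\Theta\Big(1+\frac{L}{\sqrt\varepsilon\,\log G}\Big).$$

The exponential cost of keeping one grouping requires both a moving parameter and the pairwise penalty. It becomes polynomial when either is removed.

These are worst-case results with unoptimized constants, and the hard dataset has exponentially many features. Algorithm 1 solves OSCAR at every grid point, so it saves regroupings rather than solver calls. It remains open whether equally durable groups can be found with fewer solves, and whether the logarithm in Proposition 4.4 can be removed.
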